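\documentclass[letterpaper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{openProblem}[theorem]{Open Problem}

\newcommand{\ruleset}[1]{\textsc{#1}}
\newcommand{\cclass}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\lf}{\mathrel{\lhd}}
\newcommand{\gf}{\mathrel{\rhd}}

\title{Col is PSPACE-complete on Partially Colored Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that determining the winner of the coloring game \ruleset{Col} is \cclass{PSPACE}-complete on partially colored trees. This holds even when the tree has maximum degree four, only leaves are colored, and the uncolored vertices form a binary tree. Hardness was previously known for planar graphs and triangular grids. The proof does arithmetic with fractional game values. For this we construct partially colored trees with $O(N^2)$ vertices whose values have denominator $2^N$, and we give an exact formula for the values of a large family of positions built from them.
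\end{abstract}

\section{Introduction}

\subsection{Notation}

\begin{itemize}
    \item For an integer $j \geq 0$, we write $\delta_j = 2^{-j}$. For a real number $u$, we write $(u)_+ = \max(u,0)$.
    \item For games $G$ and $H$, both $G \lf H$ and $H \gf G$ mean that $G \not\geq H$.
    \item Both $G \lesssim H$ and $H \gtrsim G$ mean that $G \leq H$ or $G \leq H + *$. This relation is transitive and respects sums. If $x < y$ are numbers, then $G \lesssim x$ implies $G < y$, and $G \gtrsim y$ implies $G > x$.
\end{itemize}

\subsection{Combinatorial Game Theory}

The players are Left (blue) and Right (red). Except in the auxiliary games of Sections \ref{section:scores} and \ref{section:trees}, a player with no legal move loses. We use the following standard facts, for which see \cite{WW,ONAG}.

\begin{itemize}
    \item Options always satisfy $G^L \lf G \lf G^R$.
    \item $G \leq H$ exactly when $G^L \lf H$ for every $G^L$ and $G \lf H^R$ for every $H^R$.
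    \item If the number $y$ is an integer multiple of $\delta_j$, then the options of its canonical form satisfy $y^L \leq y - \delta_j$ and $y^R \geq y + \delta_j$. If it is an odd multiple and $j \geq 1$, then $y = \{y - \delta_j \mid y + \delta_j\}$.
\end{itemize}

\subsection{Algorithmic Combinatorial Game Theory}

In \ruleset{Col}, the players take turns painting vertices of a graph in their own colors, and adjacent vertices may never share a color. The game is due to Colin Vout and was analyzed in \cite{ONAG}, where Conway and Guy show that every position equals a number or a number plus $*$. Arbitrarily large denominators occur, a result credited to Inglis in \cite{WW}.

Although its values are simple, the game is hard. Fenner, Grier, Messner, Schaeffer and Thierauf \cite{Fenner} proved it \cclass{PSPACE}-complete on general uncolored graphs. For partially colored boards, Burke and Hearn \cite{BurkeHearn} proved the same on planar graphs, and Burke and Tennenhouse \cite{BurkeTennenhouse} on triangular grids. These two reductions lay out a Boolean circuit on the board. They split signals and later recombine them, which requires cycles. On trees, Cincotti \cite{Cincotti} gave an \cclass{NP}-hardness result for a three-player variant. We know of no earlier hardness result for two-player \ruleset{Col} on trees, or on any class of bounded treewidth. For a different placement game, \ruleset{Fjords}, hardness on trees was recently obtained by Davies and Kutner \cite{DaviesKutner}, who also reduce from a scoring game.

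\subsection{Data Structures}

Bovee, Burke and Tennenhouse \cite{BBT} studied games played on elementary data structures. They introduced \ruleset{Myopic Col}, in which a vertex is constrained only by the vertices it points to. They solved it on linked lists, noticed that fractional values appear on binary trees, and asked for its complexity there.

We answer the corresponding question for \ruleset{Col} itself, which is the game obtained when every pointer is made two-way. The passage from lists to binary trees takes this game from \cclass{P} to \cclass{PSPACE}-complete, and our proof of hardness rests on the fractional values.

\begin{theorem}[Main theorem]
\label{thm:main}
Deciding whether Left wins a \ruleset{Col} position moving first is \cclass{PSPACE}-complete on partially colored trees. This remains true when the tree has maximum degree at most four, all colored vertices are leaves, and the uncolored vertices induce a tree of maximum degree at most three.
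\end{theorem}

A tree of maximum degree three becomes a binary tree when it is rooted at a leaf. The theorem makes no claim about entirely uncolored trees, or about \ruleset{Myopic Col} with one-way pointers.

\subsection{Organization}

If only Left can play on a graph, its value is its independence number. We attach gadgets called \emph{toggles} that make a vertex count for $2^{-k}$ instead of $1$, so that the value is governed by a maximum \emph{weight} independent set. This lets a tree evaluate arithmetic formulas. Our first toggles have exponential size, but we use them to evaluate formulas that are themselves toggles of polynomial size. With those, a tree can compute the final score of a \cclass{PSPACE}-hard scoring game whose numbers are written in binary. Table \ref{table:organization} lists the steps.

\begin{table}[h!]
\begin{center}\begin{tabular}{|l|l|l|}
\hline
Topic & Result & Section \\ \hline
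Tinted graphs & Basic inequalities; paths are in \cclass{P} & \ref{section:tinted} \\ \hline
Weights & Exact values from weighted independent sets & \ref{section:weights} \\ \hline
Formulas & Addition and truncation on a tree & \ref{section:formulas} \\ \hline
Small toggles & $N$ bits of precision with $O(N^2)$ vertices & \ref{section:toggles} \\ \hline
Scores & \ruleset{Bonus Draft} is \cclass{PSPACE}-hard & \ref{section:scores} \\ \hline
Binary trees & Proof of Theorem \ref{thm:main} & \ref{section:trees} \\ \hline
\end{tabular}\end{center}
\caption{The steps of the proof.}\label{table:organization}
\end{table}

\section{Tinted Graphs}
\label{section:tinted}

A painted vertex matters only because it bars one player from its neighbors. As in \cite{ONAG}, we therefore record who may still use each uncolored vertex, and discard the vertices that nobody may use.

\subsection{Ruleset: Col}

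\begin{definition}[\ruleset{Col}]
A position is a \emph{tinted graph}, in which each vertex is an \emph{$L$-vertex}, an \emph{$R$-vertex}, or a \emph{coin}.
\begin{itemize}
    \item Left moves by taking an $L$-vertex or a coin. That vertex and its neighboring $L$-vertices are deleted, and its neighboring coins become $R$-vertices.
    \item Right moves in the same way, with $L$ and $R$ exchanged.
\end{itemize}
\end{definition}

An edge between an $L$-vertex and an $R$-vertex has no effect on play. To turn a tinted graph back into a partially colored graph, attach a red leaf to each $L$-vertex and a blue leaf to each $R$-vertex. For Theorem \ref{thm:main}, it is thus enough to prove hardness on tinted trees of maximum degree three.

\begin{observation}
\label{obs:monotone}
Deleting an $L$-vertex, or changing a coin to an $R$-vertex, gives a position less than or equal to the original. Deleting an edge at an $L$-vertex gives a position greater than or equal to the original.
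\end{observation}
\begin{proof}
Write the claimed inequality as $P' \leq P$. The sets of vertices that Right may paint are the same in both positions, and every set that Left may paint in $P'$ she may also paint in $P$. So Left wins $P - P'$ moving second by always answering on the same vertex of the other summand.
\end{proof}

\subsection{Plain Positions}

A position is \emph{plain} if it has no $R$-vertices and no two adjacent coins. For a coin $z$ of a plain position $P$, we write $P^{zL}$ and $P^{zR}$ for the results of Left and Right taking $z$. The first deletes $z$ and its neighbors, and the second deletes only $z$. Both are plain, and moves on different coins commute. All of Right's moves in a plain position are coin moves.

\begin{lemma}
\label{lem:plain}
Let $P$ be a plain position.
\begin{itemize}
    \item[(a)] For every coin $z$, we have $P^{zL} + * \leq P \leq P^{zR} + *$.
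    \item[(b)] If Left takes an $L$-vertex, the result is at most $P - 1$.
    \item[(c)] If $v$ and $v'$ are adjacent $L$-vertices and $v'$ is a leaf, then $P = P' + 1$, where $P'$ is $P$ with $v$ and $v'$ deleted.
    \item[(d)] If $P$ has no coins, it equals the independence number of its graph.
\end{itemize}
\end{lemma}
\begin{proof}
The first three parts use Observation \ref{obs:monotone}. For (a), deleting the neighbors of $z$ gives $P^{zL} + *$, and deleting the edges at $z$ gives $P^{zR} + *$. For (b), barring Left from all neighbors of the vertex gives the option in question plus $1$. For (c), deleting $v$ gives $P' + 1$, and so does deleting all edges at $v$ except $vv'$. In (d), Right never has a move, and the longest sequence of Left moves takes a maximum independent set.
\end{proof}

Part (a) is a case of the inequality behind the Conway--Guy theorem. The next lemma lets us bound values while looking only at coin moves.

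\begin{lemma}
\label{lem:criterion}
Let $P$ be plain, let $\varepsilon = \delta_i$ for some $i \geq 0$, and let $y$ be a multiple of $\varepsilon$.
\begin{itemize}
    \item[(a)] If every Left coin move leads to a position $\lf y$, and some Right option is at most $y + \varepsilon$, then $P \leq y$.
    \item[(b)] If every Right option is $\gf y$, and some Left option is at least $y - \varepsilon$, then $P \geq y$.
\end{itemize}
\end{lemma}
\begin{proof}
In (a), the given Right option shows that $P \lf y + \varepsilon$. Hence $P \lf y^R$ if the canonical option $y^R$ exists. It also gives $P - 1 \lf y$, so by Lemma \ref{lem:plain}(b) the moves on $L$-vertices lead to positions $\lf y$. Thus $P \leq y$. In (b), the given Left option shows that $P \gf y - \varepsilon$, so $P \gf y^L$ if $y^L$ exists. Thus $P \geq y$.
\end{proof}

\subsection{Paths}

The following routine consequence of the Conway--Guy theorem shows that we cannot expect hardness for tinted trees of smaller degree.

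\begin{observation}[\ruleset{Col} on paths is in \cclass{P}]
\label{obs:paths}
The value of a tinted path can be computed in polynomial time.
\end{observation}
\begin{proof}
Suppose the path has $n$ vertices. Every component that arises in play is a subpath in which only the two ends can have changed their tints, so there are $O(n^2)$ possible components. Each has value $x$ or $x + *$, where $|x| \leq n$ and $x$ is a multiple of $\delta_n$. Evaluate them in order of length, using the fact that each option is a sum of shorter components. If some number $y$ satisfies $G^L \lf y \lf G^R$ for all options of $G$, then $G$ is the simplest such number. Otherwise $G = x + *$, where $x$ is the largest number part of a Left option.
\end{proof}

\section{Weights}
\label{section:weights}

\subsection{Toggles}

We specify the gadgets here and construct them in Section \ref{section:toggles}.

\begin{definition}[Toggle]
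A \emph{toggle of order} $j \geq 1$ is a plain position $S$ on a tree of maximum degree at most three, with a distinguished leaf coin $z$, its \emph{handle}, such that the following hold for some odd multiple $\sigma$ of $\delta_j$.
\begin{itemize}
    \item[(T1)] $S^{zL} = \sigma - \delta_j$ and $S^{zR} = \sigma + \delta_j$.
    \item[(T2)] Every Left coin move from $S^{zR}$ leads to a position $\lesssim \sigma - 3\delta_j$.
    \item[(T3)] Every Right move from $S$, other than taking $z$, leads to a position $\gtrsim \sigma + 2\delta_j$.
\end{itemize}
\end{definition}

\begin{observation}
Such a toggle has value $\sigma$.
\end{observation}
\begin{proof}
If Left takes a coin other than $z$, the result is $\lesssim \sigma - 3\delta_j$ by Lemma \ref{lem:plain}(a) and (T2). Together with (T1) and (T3), this lets us apply both parts of Lemma \ref{lem:criterion} with $\varepsilon = \delta_j$.
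\end{proof}

For the rest of this section and the next, fix $K \geq 1$ and toggles $S_1, \ldots, S_K$, where $S_j$ has order $j$ and value $\sigma_j$. We write $\eta = \delta_K$.

\subsection{Frames and Assemblies}

\begin{definition}[Frame]
A \emph{frame} is a forest $F$ with the following data.
\begin{itemize}
    \item Each vertex is \emph{even} or \emph{odd}, and each edge joins an even vertex to an odd one.
    \item Each vertex $v$ has a \emph{rank} $k(v) \in \{0, \ldots, K\}$ and a \emph{weight} $\delta_{k(v)}$. Odd vertices have rank $0$.
    \item Optionally, there is one \emph{link}: a pair $r, r'$ of even vertices of rank $0$ in different components of $F$. The link is not an edge of $F$.
\end{itemize}
Writing $\alpha$ for the maximum weight of an independent set, we define
\[
s(F) = \sum_{v \in F} \sum_{j=1}^{k(v)} (\sigma_j + 1),
\qquad
\mu(F) = \begin{cases}
\alpha(F), & \text{if there is no link,} \\
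\min\bigl(\alpha(F),\ \alpha(F - r - r') + 1\bigr), & \text{if the link is } r, r'.
\end{cases}
\]
\end{definition}

Raising one weight by $d \geq 0$ raises $\mu$ by an amount between $0$ and $d$. As far as $\mu$ is concerned, deleting a vertex outside the link is the same as changing its weight to $0$.

\begin{definition}[Assembly]
An \emph{assembly} on a frame $F$ is a plain position $Q$ built as follows.
\begin{itemize}
    \item Make each vertex of $F$ an $L$-vertex. If there is a link, add it as an edge.
    \item Give each vertex $v$ of rank $k \geq 1$ a \emph{tail}: a path $v, o_1, v_1, \ldots, o_k, v_k$ through $2k$ new $L$-vertices. For each $j \leq k$, join $v_j$ to the handle $z_j$ of a new copy of $S_j$.
    \item Attach any number of new leaf coins, called \emph{inputs}, to distinct rank-$0$ vertices of $F$ outside the link.
\end{itemize}
An \emph{assignment} $x$ gives each input $z$ a bit $x_z$, where $0$ means that Left takes $z$ and $1$ means that Right does. Let $F_x$ be $F$ with the neighbors of Left's inputs deleted. The \emph{payoff} of $Q$ is the function
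\[ W_Q(x) = s(F) + \mu(F_x). \]
\end{definition}

Taking an input produces another assembly, whose payoff is obtained by fixing the corresponding bit. Every other coin lies in a toggle, and we call a move on such a coin a \emph{toggle move}. We first show that toggle moves cost their player something, however the inputs are assigned.

\begin{lemma}
\label{lem:moves}
Let $G$ be the result of a toggle move in an assembly $Q$. Then there are an assembly $Q'$, with the same inputs as $Q$ and fewer vertices, and a multiple $c$ of $\eta$, such that:
\begin{itemize}
    \item if Left moved, then $G \lesssim Q' + c$ and $W_{Q'}(x) + c \leq W_Q(x) - \eta$ for all $x$;
    \item if Right moved, then $G \gtrsim Q' + c$ and $W_{Q'}(x) + c \geq W_Q(x) + \eta$ for all $x$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose the move is in the $j$th toggle of a vertex $v$ of rank $k$. Repeated use of Lemma \ref{lem:plain}(c) simplifies the tail in two situations.
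\begin{itemize}
    \item[(i)] If Right has taken $z_j, \ldots, z_k$, we can remove the pairs $(v_k, o_k), \ldots, (v_j, o_j)$. Toggles $j, \ldots, k$ are detached, and $v$ is left with the tail of a vertex of rank $j-1$.
    \item[(ii)] If one of $v, v_1, \ldots, v_k$ has been deleted, we can work outward from the gap and remove the rest of the path, including $v$, in $k$ pairs. All $k$ toggles are detached.
\end{itemize}
In both situations, one pair worth $1$ is removed for each detached toggle. We let $Q'$ be the remaining assembly, with frame $F'$. We let $c$ be the number of removed pairs plus the values of the detached toggles, or the bounds on them given below. The four cases are as follows.

\begin{center}\begin{tabular}{|c|l|c|c|c|}
\hline
Case & Move & Relation & New weight of $v$ & $s(F') + c - s(F)$ \\ \hline
1 & Left takes $z_j$ & $G = Q' + c$ & $0$ & $-\delta_j$ \\ \hline
2 & any other Left move & $G \lesssim Q' + c$ & $2\delta_j$ & $-2\delta_j - \delta_k$ \\ \hline
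3 & Right takes $z_k$ & $G = Q' + c$ & $2\delta_k$ & $\delta_k$ \\ \hline
4 & any other Right move & $G \gtrsim Q' + c$ & $0$ & $2\delta_k$ \\ \hline
\end{tabular}\end{center}

Case 1 follows from (ii) and (T1), and Case 3 from (i) and (T1).

In Case 2, use Lemma \ref{lem:plain}(a) to give $z_j, \ldots, z_k$ to Right, and apply (i). What remains of toggle $j$ is $\lesssim \sigma_j - 3\delta_j$ by (T2). For $j < i \leq k$, what remains of toggle $i$ equals $\sigma_i + \delta_i$. The total change is $-3\delta_j + (\delta_j - \delta_k)$.

In Case 4, use Observation \ref{obs:monotone} to delete $v$, and apply (ii). What remains of toggle $j$ is $\gtrsim \sigma_j + 2\delta_k$. This follows from (T1) if Right took its handle, since then $j < k$, and from (T3) otherwise.

The old weight of $v$ was $\delta_k$. So $W_{Q'}(x) + c - W_Q(x)$ is at most $-\delta_j$ in Case 1, at most $-2\delta_k$ in Case 2, and at least $\delta_k$ in Cases 3 and 4.
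\end{proof}

\subsection{Exact Values}

We need a standard uncrossing property of independent sets in bipartite graphs. For $H = F$ or $H = F - r - r'$, let $A(H)$ be the set of even vertices that belong to at least one maximum weight independent set of $H$.

\begin{lemma}
\label{lem:lattice}
Some maximum weight independent set of $H$ has even part exactly $A(H)$. If there is a link, then $A(F - r - r') \subseteq A(F)$.
\end{lemma}
\begin{proof}
For independent sets $I$ and $J$, let $I \vee J$ consist of the even vertices of $I \cup J$ and the odd vertices of $I \cap J$. Define $I \wedge J$ with the parities exchanged. Both sets are independent, and their total weight equals that of $I$ and $J$. So if $I$ and $J$ are optimal in $H$, then $I \vee J$ is too, which gives the first claim.

Now let $I$ be optimal in $F$ and $J$ optimal in $F - r - r'$. Since $r$ and $r'$ are even, $I \wedge J$ avoids them and weighs no more than $J$. Hence $I \vee J$ is optimal in $F$, and it contains the even part of $J$.
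\end{proof}

\begin{theorem}
\label{thm:value}
An assembly $Q$ with frame $F$ and no inputs equals the number $s(F) + \mu(F)$.
\end{theorem}
\begin{proof}
We use induction on the number of vertices. Let $y = s(F) + \mu(F)$, and let $k$ be the largest rank in $F$, with $k = 0$ if $F$ is empty.

Suppose $k = 0$, so that there are no coins. If there is no link, the claim is Lemma \ref{lem:plain}(d). If there is a link, put $\beta = \alpha(F - r - r')$, $\alpha(F - r') = \beta + u$ and $\alpha(F - r) = \beta + u'$, where $u, u' \in \{0, 1\}$. As $r$ and $r'$ lie in different components, $\alpha(F) = \beta + u + u'$. The independence number of $Q$ is therefore $\beta + \max(u, u') = \beta + \min(u + u', 1) = \mu(F)$.

Now suppose $k \geq 1$, and write $\delta = \delta_k$. By Lemma \ref{lem:moves} and induction, every Left coin move leads to a position less than $y$, and every Right move to a position greater than $y$. It remains to find the options required by Lemma \ref{lem:criterion}.

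Let $D$ be the set of vertices of rank $k$. By Cases 1 and 3 of the table and induction, taking the last handle of $v \in D$ gives Left and Right the options
\begin{equation}
\label{eq:options}
s(F) - \delta + \mu^- \qquad \text{and} \qquad s(F) + \delta + \mu^+,
\end{equation}
where $\mu^{\pm}$ is the value of $\mu$ after changing the weight of $v$ by $\pm\delta$.

Let $H = F$ if $\mu(F) = \alpha(F)$, and let $H = F - r - r'$ otherwise. Modulo $2\delta$ we have $s(F) \equiv \delta|D|$, because $\sigma_k$ is an odd multiple of $\delta$ and the earlier $\sigma_j$ are even multiples. By Lemma \ref{lem:lattice}, $\mu(F) \equiv \delta|D \cap A(H)|$. There are two cases.
\begin{itemize}
    \item Suppose $D \subseteq A(H)$. Then $y$ is a multiple of $2\delta$. For any $v \in D$, the options (\ref{eq:options}) are within $2\delta$ of $y$. Lemma \ref{lem:criterion} with $\varepsilon = 2\delta$ gives $Q = y$.
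    \item Otherwise, choose $v \in D \setminus A(H)$. Every independent set of $H$ containing $v$ weighs at most $\alpha(H) - \delta$, so changing the weight of $v$ by $\pm\delta$ does not change $\alpha(H)$. If there is a link and $H = F$, the same holds for $\alpha(F - r - r')$ by Lemma \ref{lem:lattice}. If $H \neq F$, then $\alpha(F) \geq \mu(F) + \delta$, so $\alpha(F)$ cannot fall below $\mu(F)$. In all cases $\mu^- = \mu^+ = \mu(F)$, and the options (\ref{eq:options}) are $y - \delta$ and $y + \delta$. Lemma \ref{lem:criterion} with $\varepsilon = \delta$ gives $Q = y$. \qedhere
\end{itemize}
\end{proof}

\section{Formulas}
\label{section:formulas}

We now describe a family of functions that can serve as payoffs.

\begin{definition}[Formula]
An \emph{$\eta$-formula} is built from constants $c$ and terms $c\,x_z$ using sums $u_1 + u_2$ and truncations $(u_1 - c)_+$. Each $c$ is a multiple of $\eta$ in $[0,1]$, each variable $x_z \in \{0,1\}$ occurs only once, and every subformula must take all its values in $[0,1]$. The \emph{length} of the formula is its number of constants, terms and operations.
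\end{definition}

\begin{lemma}
\label{lem:formula}
Let $u$ be an $\eta$-formula of length $\ell$, and let $Z$ be the total number of vertices in $S_1, \ldots, S_K$. For each of the functions $f = u$ and $f = \min(u, \eta)$, there is an assembly with payoff $t + f(x)$, where $t \geq 1$ is a multiple of $\eta$. Its graph is a tree with $O(\ell Z)$ vertices and maximum degree at most three. Given the toggles and their values, the assembly and $t$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Consider a connected frame $F$ with inputs and an even root $r$. Say that it \emph{computes $u$ with base $\beta$} if, for every assignment $x$,
\[ \alpha(F_x - r) = \beta \qquad \text{and} \qquad \alpha(F_x) = \beta + u(x). \]
Here $F_x - r = F_x$ if $r$ has already been deleted. We use the following constructions, in which the given frames have roots $r_i$ and compute functions $u_i$, valued in $[0,1]$, with bases $\beta_i$.
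\begin{itemize}
    \item \emph{Sums.} Take zero, one or two frames with $\sum u_i \leq 1$. Join their roots to a new odd vertex $o$, and join $o$ to a new root $r$ of rank $0$. The best independent set avoiding $r$ has weight $\sum \beta_i + \max(1, \sum u_i)$. The best one containing $r$ has weight $1 + \sum (\beta_i + u_i)$. So the new frame computes $\sum u_i$ with base $1 + \sum \beta_i$.
    \item \emph{Constants.} A single vertex of rank $k$ computes $\delta_k$ with base $0$. Every allowed constant is a sum of these, using each rank at most once.
    \item \emph{Terms.} Take a frame for $c$, apply a sum with one summand, and attach the input $z$ to the new root. That root is deleted exactly when $x_z = 0$, so the result computes $c\,x_z$.
    \item \emph{Truncations.} Take frames for $u_1$ and for the constant $u_2 = 1 - c$. Join each $r_i$ to its own new odd vertex, and join both odd vertices to a new root $r$ of rank $0$. The best independent sets avoiding and containing $r$ have weights $\beta_1 + \beta_2 + 2$ and $\beta_1 + \beta_2 + 1 + u_1 + u_2$. So the new frame computes $(u_1 - c)_+$ with base $\beta_1 + \beta_2 + 2$.
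\end{itemize}
Counting tails and inputs, each construction keeps the degree of the root at most two and all other degrees at most three.

Build a frame $F$ for $u$, and finish with a sum of one summand. The root $r$ then has rank $0$ and no input, and the base $\beta$ is at least $1$. The assembly on $F$ has payoff $s(F) + \beta + u(x)$.

For the second function, build in the same way a frame $F'$ for the constant $1 - \eta$, with root $r'$ and base $\beta'$. Take the disjoint union of $F$ and $F'$ with link $r, r'$. The assembly is again a tree, and its payoff is
\[ s(F) + s(F') + \beta + \beta' + \min\bigl(u(x) + 1 - \eta,\ 1\bigr) = t + \min(u(x), \eta), \]
where $t = s(F) + s(F') + \beta + \beta' + 1 - \eta$. Each constant contributes $O(Z)$ vertices, which gives the size bound.
\end{proof}

\section{Small Toggles}
\label{section:toggles}

\subsection{Exponential Size}

\begin{lemma}
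\label{lem:bigToggles}
For each $j \geq 1$ there is a toggle $S_j$ of order $j$ with $2^{j+1} - 2$ vertices and value at least $1/2$.
\end{lemma}
\begin{proof}
Let $S_1$ be a coin joined to an $L$-vertex. It satisfies (T1) with $\sigma_1 = 1/2$, and the other conditions are vacuous.

Given $S_1, \ldots, S_k$, let $U$ be the assembly without inputs on a single vertex $v$ of rank $k$. Form $S_{k+1}$ by attaching a new leaf coin $z$ to $v$. Put $s_k = \sum_{j \leq k} (\sigma_j + 1)$ and $\sigma_{k+1} = s_k + \delta_{k+1}$, which is an odd multiple of $\delta_{k+1}$. Note that $S_1$ and $\sigma_1$ fit this description with $k = 0$. We verify the conditions using the proof of Lemma \ref{lem:moves}.
\begin{itemize}
    \item[(T1)] If Left takes $z$, then $v$ is deleted and simplification (ii) gives $s_k$. If Right takes $z$, the result is $U = s_k + \delta_k$ by Theorem \ref{thm:value}.
    \item[(T2)] By Cases 1 and 2 of the table and Theorem \ref{thm:value}, every Left coin move from $U$ leads to a position $\lesssim s_k - \delta_k = \sigma_{k+1} - 3\delta_{k+1}$.
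    \item[(T3)] If Right takes $z_k$, simplification (i) gives $S_k + (\sigma_k + \delta_k + 1) = s_k + 2\delta_k$. After any other Right move inside $U$, deleting $v$ as in Case 4 isolates $z$ and shows that the position is $\gtrsim s_k + 2\delta_k$. This number exceeds $\sigma_{k+1} + 2\delta_{k+1}$.
\end{itemize}
The numbers of vertices satisfy $n_1 = 2$ and $n_{k+1} = 2 + \sum_{j \leq k} (n_j + 2)$, so $n_j = 2^{j+1} - 2$.
\end{proof}

\subsection{Polynomial Size}

Lemma \ref{lem:bigToggles} gives only logarithmically many bits of precision in polynomial size. To get more, we use an assembly whose payoff is the highest point of a walk. Each additional step of the walk will add one bit to its value.

For inputs numbered $1, \ldots, n$, define
\[ Y_l = \sum_{i=1}^{l} (2x_i - 1), \qquad M_n = \max_{0 \leq l \leq n} Y_l, \qquad M'_n = \max(M_n,\ Y_n + 1). \]
Whenever an input is taken, we renumber the remaining ones in order. The following facts are immediate, where the right-hand sides refer to the remaining inputs:
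\begin{align}
&\text{if } x_i = 0 \text{ for any one } i, && M_n \leq M'_n \leq M_{n-1}; \label{eq:walkLeft} \\
&\text{if } x_n = 0, && M_n = M_{n-1}; \label{eq:walkLast} \\
&\text{if } x_n = 1, && M_n = M'_{n-1} \text{ and } M'_n \leq M'_{n-1} + 1. \label{eq:walkRight}
\end{align}

\begin{lemma}
\label{lem:walk}
Let $Q$ be an assembly with $n$ inputs and ranks at most $K$, and let $t$ be a multiple of $\eta = \delta_K$. In each statement below, the hypothesis is required for all assignments.
\begin{itemize}
    \item[(a)] If $W_Q \leq t + \eta M_n$, then $Q \leq t + \eta(1 - \delta_n)$.
    \item[(b)] If $W_Q \leq t + \eta M'_n$, then $Q \leq t + \eta$.
    \item[(c)] If $0 \leq a \leq n$ and $W_Q \geq t + \eta \max_{a \leq l \leq n} Y_l$, then $Q \geq t + \eta(1 - \delta_{n-a})$.
\end{itemize}
\end{lemma}
\begin{proof}
We prove the three statements together by induction on the number of vertices. For $n = 0$ they follow from Theorem \ref{thm:value}. Assume $n \geq 1$, and in each part let $y$ be the claimed bound.

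Consider Left's coin moves in (a) and (b). After a toggle move, apply Lemma \ref{lem:moves}, and then the inductive hypothesis to $Q'$ with $t - c - \eta$ in place of $t$. This shows that the position is $\lesssim y - \eta$. After an input move, (\ref{eq:walkLeft}) and (a) show that the position is at most $t + \eta(1 - \delta_{n-1})$. In both cases it is less than $y$.

Now let Right take input $n$, and use (\ref{eq:walkRight}) and (b). In (a) the result is at most $t + \eta = y + \eta\delta_n$, and in (b) it is at most $t + 2\eta = y + \eta$. Lemma \ref{lem:criterion}(a), with $\varepsilon = \eta\delta_n$ and $\varepsilon = \eta$ respectively, gives $Q \leq y$.

In (c), a Right toggle move leads to a position $\gtrsim y + \eta$, by Lemma \ref{lem:moves} and induction. After Right takes an input, the term $l = n$ shows that the payoff is at least $t + \eta + \eta Y_{n-1}$ in the remaining inputs. By (c) with $a = n - 1$, that position is at least $t + \eta > y$.

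Finally, let Left take input $n$. If $a < n$, the new payoff is at least $t + \eta \max_{a \leq l \leq n-1} Y_l$, so the position is at least $t + \eta(1 - \delta_{n-1-a})$. If $a = n$, the new payoff is at least $t - \eta + \eta Y_{n-1}$, so the position is at least $t - \eta$. In either case the bound equals $y - \eta\delta_{n-a}$, and Lemma \ref{lem:criterion}(b) gives $Q \geq y$.
\end{proof}

\begin{theorem}
\label{thm:toggles}
For every $N \geq 1$ there are toggles of orders $1, \ldots, N$, each with $O(N^2)$ vertices and value at least $1/2$. They and their values can be computed in time polynomial in $N$.
\end{theorem}
\begin{proof}
Let $K$ be least such that $2^K \geq N + 1$, and put $\eta = \delta_K$. For orders up to $K + 1$, use Lemma \ref{lem:bigToggles}. These toggles have $O(N)$ vertices in total.

Any remaining order has the form $j = K + n$ with $2 \leq n \leq N$. Define
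\[ u_n = 0, \qquad u_{i-1} = (u_i + 2\eta x_i - \eta)_+ \quad (i = n, \ldots, 1). \]
Then $u_0 = \eta M_n$. No subformula exceeds $(n+1)\eta \leq 1$, so $u_0$ is an $\eta$-formula. Lemma \ref{lem:formula} gives an assembly $S$ with $O(N^2)$ vertices and payoff $t + \eta M_n$. Take input $n$ as the handle $z$, and put $\sigma = t + \eta - \delta_j$. This is an odd multiple of $\delta_j = \eta\delta_n$, and it is at least $1$.
\begin{itemize}
    \item[(T1)] By (\ref{eq:walkLast}), $S^{zL}$ has payoff $t + \eta M_{n-1}$. Lemma \ref{lem:walk}(a), and (c) with $a = 0$, give $S^{zL} = t + \eta(1 - \delta_{n-1}) = \sigma - \delta_j$. By (\ref{eq:walkRight}), $S^{zR}$ has payoff $t + \eta M'_{n-1} \geq t + \eta + \eta Y_{n-1}$. Parts (b), and (c) with $a = n-1$, give $S^{zR} = t + \eta = \sigma + \delta_j$.
    \item[(T2)] If Left takes an input of $S^{zR}$, then by (\ref{eq:walkLeft}) and part (a) the result is at most $t + \eta(1 - \delta_{n-2}) = \sigma - 3\delta_j$. If she makes a toggle move, then by Lemma \ref{lem:moves} and part (b) the result is $\lesssim t$. Since $n \geq 2$, we have $t \leq \sigma - 3\delta_j$.
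    \item[(T3)] If Right takes an input $i < n$ of $S$, the last two terms of $M_n$ show that the new payoff is at least $t + \eta + \eta\max(Y_{n-2}, Y_{n-1})$ in the remaining inputs. By part (c), the result is at least $t + 3\eta/2$. If he makes a toggle move, then by Lemma \ref{lem:moves} and part (c) the result is $\gtrsim \sigma + \eta$. Both bounds are at least $\sigma + 2\delta_j$. \qedhere
\end{itemize}
\end{proof}

In particular, there are \ruleset{Col} positions on trees with $O(N^2)$ vertices whose values have denominator exactly $2^N$.

\section{Scores}
\label{section:scores}

We need a hard game whose final score is given by a formula of the kind in Section \ref{section:formulas}.

\subsection{Ruleset: Bonus Draft}

\begin{definition}[\ruleset{Bonus Draft}]
An instance consists of a set $X$ of an even number of items, an integer \emph{price} $p(z)$ for each item, some disjoint pairs of items with a nonnegative integer \emph{bonus} for each pair, and an integer $\Lambda$. All numbers are written in binary.
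\begin{itemize}
    \item Starting with Left, the players take one item at a time until none remain.
    \item The \emph{score} is the total price of Left's items, plus the bonus of each pair of which she holds both items. Left wins exactly when the score exceeds $\Lambda$.
\end{itemize}
\end{definition}

We reduce from the \emph{subset-sum game}. An instance has natural numbers $a_{i,0}, a_{i,1}$ for $i = 1, \ldots, n$, where $n$ is even, and a target $T$, all in binary. Bits $b_1, \ldots, b_n$ are chosen in order, by Left for odd $i$ and by Right for even $i$. Right wins exactly when $\sum_i a_{i,b_i} = T$. Deciding the winner is \cclass{PSPACE}-complete \cite[Lemma 2]{FJ}; see also \cite{Travers}.

The reduction follows an idea from hardness proofs for sums of small games \cite{Morris,Yedwab,Wolfe}: an equality can be tested by letting one player decide who begins a final run of alternating moves.

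\begin{observation}
\label{obs:greedy}
Suppose two players alternately take items worth $\ell_1 \geq \ell_2 \geq \cdots$. By always taking a most valuable item, the first player obtains at least $\ell_1 + \ell_3 + \cdots$, and the second at least $\ell_2 + \ell_4 + \cdots$. If the first player opens with item $j$, the second player's guarantee increases by
\[ \sum_{i \text{ odd},\ i < j} (\ell_i - \ell_{i+1}). \]
\end{observation}
\begin{proof}
After $k$ items have been taken, one worth at least $\ell_{k+1}$ remains. This gives the first claim. For the second, apply the first to the list with $\ell_j$ removed.
\end{proof}

\begin{theorem}
\label{thm:draft}
Deciding whether Left wins \ruleset{Bonus Draft} is \cclass{PSPACE}-hard.
\end{theorem}
\begin{proof}
Given a subset-sum game, put $m = 2n$ and $B = 1 + 2\max_{i,b} a_{i,b}$. We use $n + 1$ \emph{blocks} $\{g_{i,0}, g_{i,1}, h_i\}$ and further items $e_0, \ldots, e_{2m}$. Since $n$ is even, the number of items is even. Each item has a \emph{level} and an \emph{adjustment}:

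\begin{center}\begin{tabular}{|l|c|c|}
\hline
Item & Level & Adjustment \\ \hline
$g_{i,b}$ \quad ($i \leq n$) & $2(n + 1 - i) + 2$ & $-a_{i,b}$ \\ \hline
$g_{n+1,0}$ & $2$ & $-m^2 B - T$ \\ \hline
$g_{n+1,1}$ & $2$ & $-m(m+1)B + T$ \\ \hline
$h_i$ \quad ($i \leq n+1$) & $2(n + 1 - i) + 1$ & $0$ \\ \hline
$e_0$ & $0$ & $0$ \\ \hline
$e_j$ \quad ($1 \leq j \leq 2m$) & $0$ & $(2m + 1 - j)B$ \\ \hline
\end{tabular}\end{center}

Pair the $m$ items $g_{i,b}$ with $i \leq n$ with $e_2, e_4, \ldots, e_{2m}$ in any order, and give the pair containing $g_{i,b}$ the bonus $2a_{i,b}$. Pair $g_{n+1,1}$ with $e_0$, with bonus $(2m+1)B$. Let $\Gamma$ be one more than the sum of all bonuses and all absolute values of adjustments. The price of an item is $\Gamma$ times its level, plus its adjustment.

The \emph{leader} of block $i$ is Left if $i$ is odd and Right if $i$ is even. A play is \emph{orderly} if it begins by exhausting the blocks in order, with the leader of block $i$ receiving $h_i$ and one of $g_{i,0}, g_{i,1}$. The leader then moves first and third in each block. Left's total level is the same number $\lambda$ in all orderly plays, and we set $\Lambda = \Gamma\lambda$. By the choice of $\Gamma$, a player who ends with a greater total level than in orderly play wins.

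\emph{The endgame.} Suppose the blocks have been played in an orderly way. Let $g_{i,b_i}$ be the item that Left holds from $\{g_{i,0}, g_{i,1}\}$, and put $a = \sum_{i \leq n} a_{i,b_i}$. It is Right's turn. Each $e_j$ now adds a fixed amount to the score if Left takes it, so greedy play is optimal by Observation \ref{obs:greedy}. Since $2a_{i,b} < B$, the order of these amounts depends only on $b_{n+1}$.
\begin{itemize}
    \item If $b_{n+1} = 0$, the order is $e_1, \ldots, e_{2m}, e_0$. Left receives $e_2, e_4, \ldots, e_{2m}$, which add $m^2 B + 2a$. The score is $\Lambda + a - T$.
    \item If $b_{n+1} = 1$, the order is $e_0, e_1, \ldots, e_{2m}$. Left receives $e_1, e_3, \ldots, e_{2m-1}$, which add $m(m+1)B$. The score is $\Lambda - a + T$.
\end{itemize}
If $a = T$, Right wins in both cases. If $a \neq T$, Left wins in one of them, and she leads block $n + 1$.

\emph{The blocks.} The winner of the subset-sum game uses the following strategy. When leading block $i$, first take whichever of $g_{i,0}, g_{i,1}$ produces the desired bit $b_i$, and then take $h_i$. When the opponent leads, take an available $g_{i,b}$, and treat the resulting $b_i$ as the opponent's choice. If play remains orderly, this wins by the analysis above.

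Suppose instead that the opponent departs from orderly play, and let $\ell_1 \geq \ell_2 \geq \cdots$ be the levels remaining just before that move. An orderly continuation would give the opponent $\ell_1 + \ell_3 + \cdots$. At the start of a block, departing means taking an item $j \geq 4$, and $\ell_3 > \ell_4$. Inside a block, the strategy leaves the opponent exactly one orderly move, departing means taking an item $j \geq 2$, and $\ell_1 > \ell_2$. In either case, by Observation \ref{obs:greedy}, the player using the strategy gains at least one level by playing greedily for levels from then on, and so wins.

The two games therefore have the same winner.
\end{proof}

\section{Binary Trees}
\label{section:trees}

To simulate \ruleset{Bonus Draft}, we must make the players take all the inputs before playing elsewhere. This is the purpose of the link. It confines the payoff to an interval of length $\eta$, so a single toggle move costs everything that is at stake.

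Let $Q$ be an assembly with ranks at most $K$ whose payoff takes values in $\{t, t + \eta\}$, where $t$ is a multiple of $\eta = \delta_K$. In the \emph{input game} on $Q$, the players alternately take inputs until none remain, and Left wins exactly when the payoff is $t + \eta$.

\begin{lemma}
\label{lem:simulation}
Let $y = t + \eta/2$. If Right wins the input game moving second, then $Q \leq y$. If Left wins it moving second, then $Q \geq y$.
\end{lemma}
\begin{proof}
We use induction on the number $n$ of inputs. The case $n = 0$ is Theorem \ref{thm:value}, so let $n \geq 1$. Giving all inputs to one player, Lemma \ref{lem:plain}(a) and Theorem \ref{thm:value} show that
\begin{equation}
\label{eq:squeeze}
t + n \times * \ \leq\ Q\ \leq\ t + \eta + n \times *,
\end{equation}
where $n \times *$ is the sum of $n$ stars. The same argument applies to the assembly $Q'$ of Lemma \ref{lem:moves}. It shows that a Left toggle move leads to a position $\lesssim t$, and a Right toggle move to a position $\gtrsim t + \eta$. A move on an $L$-vertex leads to a position at most $Q - 1 \lesssim t$.

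Next, if $n$ is even, a player who wins the input game moving second also wins it moving first. That player pretends that the opponent has opened with some input, and follows the winning strategy. Whenever the opponent really takes the pretended input and the game is not over, the player pretends that another free input was taken. Since $n$ is even, the opponent moves last and must take the pretended input. The real and imagined plays thus end in the same assignment.

Suppose that Right wins moving second. If Left takes an input, Right has a reply leading to a position at most $y$, by induction. Together with the first paragraph, this shows that every Left option of $Q$ is $\lf y$. As $y = \{t \mid t + \eta\}$, it remains to show $Q \lf t + \eta$. For odd $n$ this follows from (\ref{eq:squeeze}). For even $n$, Right also wins moving first, so by induction he has an option at most $y$, and $Q \lf y < t + \eta$.

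Suppose that Left wins moving second. In the same way, every Right option of $Q$ is $\gf y$. We also have $Q \gf t$, by (\ref{eq:squeeze}) if $n$ is odd, and because Left has an option at least $y$ if $n$ is even. Hence $Q \geq y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A game of \ruleset{Col} has at most one move per vertex, so the problem is in \cclass{PSPACE}. For hardness we reduce from \ruleset{Bonus Draft}, using Theorem \ref{thm:draft}.

\emph{The formula.} Let $x_z = 1$ when Right takes item $z$. For an integer $M$ to be chosen, put $w_z = M - p(z)$ and
\[ E(x) = \sum_{z \text{ unpaired}} w_z x_z + \sum_{\text{pairs } \{z, z'\}} \bigl(w_z x_z + w_{z'} x_{z'} - c_{zz'}\bigr)_+ , \]
where $c_{zz'}$ is the bonus of the pair. Also put
\[ C = \frac{M|X|}{2} - \sum_z p(z) - \sum_{\text{pairs}} c_{zz'}, \qquad \Theta = \Lambda + C. \]
Choose $M$, with polynomially many bits, so that $\Theta \geq 0$ and every $w_z$ is positive and at least every bonus. The term of $E$ for a pair is then $w_z x_z + w_{z'} x_{z'} - c_{zz'}$, plus $c_{zz'}$ if Left holds both items. At the end of the draft Right holds $|X|/2$ items, so $E(x)$ is the score plus $C$. Thus Left wins exactly when $E(x) > \Theta$.

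\emph{The assembly.} Let $N \geq 1$ be least such that $2^N \geq \Theta + \sum_z w_z$. This $N$ is polynomial in the size of the instance. Construct toggles $S_1, \ldots, S_{N+1}$ by Theorem \ref{thm:toggles}, and take $K = N$ and $\eta = \delta_N$. Scaling all coefficients by $\eta$ makes $u = (\eta E - \eta\Theta)_+$ an $\eta$-formula. By Lemma \ref{lem:formula}, we can construct in polynomial time an assembly $Q$ with payoff
\[ t + \min(u(x), \eta) = \begin{cases} t + \eta, & E(x) > \Theta, \\ t, & E(x) \leq \Theta. \end{cases} \]
Its input game, with Left moving first, is the given \ruleset{Bonus Draft}. Let $y = t + \eta/2$. By Lemma \ref{lem:simulation}, if Left wins the draft then $Q$ has a Left option at least $y$, and otherwise $Q \leq y$. So Left wins $Q - y$ moving first exactly when she wins the draft.

\emph{The tree.} Each $\sigma_j$ is an odd multiple of $\delta_j$. Working from $j = N + 1$ down to $j = 1$, we can therefore choose $J \subseteq \{1, \ldots, N+1\}$ such that
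\[ q = y + \sum_{j \in J} \sigma_j \]
is an integer. Each summand is at least $1/2$, so $2q \geq |J| + 1$. Also $q$ is polynomially bounded, since the value of a position is at most its number of vertices.

Take a path of $2q$ $R$-vertices, which has value $-q$. Each of $Q$ and the toggles $S_j$ has an $L$-vertex of degree at most two: this is clear for $S_1$, and the others contain a tail. For $Q$ and for a new copy of each $S_j$ with $j \in J$, join such a vertex to its own vertex of the path. The new edges join $L$-vertices to $R$-vertices, so they do not affect play. The result is a tinted tree of maximum degree at most three with value
\[ Q + \sum_{j \in J} \sigma_j - q = Q - y. \]
Replacing the tints by colored leaves gives a tree of the form stated in the theorem.
\end{proof}

\section{Conclusions}

\ruleset{Col} can be solved in polynomial time on tinted paths, and it is \cclass{PSPACE}-complete on tinted binary trees. Since \ruleset{Myopic Col} on a digraph in which every arc has its reverse is exactly \ruleset{Col}, the ruleset of \cite{BBT} is also \cclass{PSPACE}-complete on partially colored trees with both child and parent pointers.

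The reduction never copies a signal. Each choice is read once, as a number, and the choices interact through a sum. The fractional values of Theorem \ref{thm:toggles} allow one edge of the tree to carry that sum with exponential precision.

\section{Future Work}

Our construction depends on vertices that are colored at the start. An uncolored graph is symmetric between the players, so its value is $0$ or $*$, and distinguishing these is hard on general graphs \cite{Fenner}.

\begin{openProblem}[Uncolored trees]
How hard is it to determine the winner of \ruleset{Col} on a tree with no colored vertices?
\end{openProblem}

The branch vertices of our trees are tinted, so they have degree four once their colored leaves are counted.

\begin{openProblem}[Degree three]
Does \ruleset{Col} remain \cclass{PSPACE}-complete on partially colored trees whose maximum degree, including the colored vertices, is three?
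\end{openProblem}

A value with denominator $2^N$ needs at least $N$ vertices, and Theorem \ref{thm:toggles} uses $O(N^2)$.

\begin{openProblem}[Denominators]
Can tinted trees with $O(N)$ vertices have values with denominator $2^N$?
\end{openProblem}

\end{document}
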